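# The Sparsest Discrete Priors with Minimax Optimal Bayes Predictive Density Estimates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gangopadhyay and Mukherjee showed that a periodic clustered prior gives an asymptotically minimax predictive density for a sparse Gaussian mean under Kullback–Leibler loss. We determine which supports can carry a minimax prior, and we find the sparsest one. For a prescribed set of atoms, we compute to first order the smallest maximal risk over all priors on that set, including priors with dependent coordinates. The optimal support has a single cluster on each side of the origin, located by Chebyshev polynomials and followed by a lattice. No minimax prior can move any of these atoms further out. When the future-to-past variance ratio $r$ is small, the cluster size falls from about $\log(1/r)/(8r)$ to the optimal $\log(1/r)/(4\sqrt r)$. We also identify the limiting atoms and masses of the exact least favorable prior.

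## 1. Introduction and Main Results

Forecasts are often required as a full distribution for a future observation, and Bayes rules are a standard way to produce them (Aitchison, 1975). Suppose that $X\sim N_n(\theta,I)$ is observed and that an independent $Y\sim N_n(\theta,rI)$ is to be predicted, with $r>0$ fixed and known. A predictive density estimate (*prde*) $\hat p$ has Kullback–Leibler risk
$$\rho(\theta,\hat p)=\mathbb E_\theta\log\{p(Y|\theta)/\hat p(Y|X)\}.$$
For a proper prior $\Pi$, we write $\rho(\theta,\Pi)$ for the risk of the Bayes *prde* $\int p(y|\mu)\,\Pi(d\mu|x)$, and $B(\Pi)$ for the Bayes risk. Let $\Theta_0[s]$ be the set of vectors with at most $s\ge1$ nonzero coordinates, and put $M(\Pi)=\sup_{\Theta_0[s]}\rho(\theta,\Pi)$. Throughout,
$$\eta=\frac sn,\quad L=\log\frac1\eta,\quad \lambda=\sqrt{2L},\quad v=\frac r{1+r},\quad \lambda_f=\sqrt v\,\lambda .$$
Mukherjee and Johnstone (2015; MJ15) proved that the minimax risk over $\Theta_0[s]$ is
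$$R^*=(1-v)\,sL\,(1+o(1))\qquad\text{as }\eta\to0 .$$
We call a sequence of priors *minimax* if $M(\Pi_n)/R^*\to1$.

Several minimax priors are known. They include the bi-grid prior of Mukherjee and Johnstone (2022; MJ22), the clustered prior $\pi_{\sf C}$ of Gangopadhyay and Mukherjee (2019; GM19), and the horseshoe (Zhai and Ročková, 2026). For $r<1/2$, the prior $\pi_{\sf C}$ has
$$K_r=1+\lceil\log(1+1/r)/(2\log(1+4r))\rceil$$
atoms in every period of length $\lambda$. For $r\ge1/2$ it charges all of $\lambda_f\mathbb Z$. We show that far fewer atoms suffice, and we prove a matching lower bound over all priors.

*Main Result.* Let $\tau=\operatorname{arcsinh}\sqrt r$ and define
$$a_1=\sqrt v,\qquad a_{j+1}=a_j+2\min\{v\sinh(2j\tau),\sqrt v\}.$$
The number of $a_j$ in $(0,1]$ is
$$K=\Big\lfloor \frac12+\frac{\operatorname{arccosh}\{(1+r)/\sqrt r\}}{2\tau}\Big\rfloor .\tag{1.1}$$
For $j\le K$ we have $a_j=\sqrt v\cosh((2j-1)\tau)/\cosh\tau$, which is a fixed multiple of the Chebyshev value $T_{2j-1}(\sqrt{1+r})$. From $a_{K+1}$ onward the spacing is $2\sqrt v$. The *Chebyshev prior* is
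$$\pi_{\sf Ch}=(1-\eta)\delta_0+\frac\eta2\Big(1-\frac1\lambda\Big)\sum_{j\ge1}\lambda^{1-j}\big(\delta_{\lambda a_j}+\delta_{-\lambda a_j}\big).$$

The extremal support differs from this one by at most a shift of the lattice part. Put $x_K=(a_K+a_{K+1})/2$ and let $a^*_{K+1}$ be the larger root $a$ of
$$(a-x_K)^2+2ra(1-x_K)_+=v.$$
Set $a_j^*=a_j$ for $j\le K$ and $a^*_{j+1}=a^*_j+2\sqrt v$ for $j>K$. Then $a_j\le a_j^*<a_j+\sqrt v$. For $r\ge1/2$ both sequences equal $(2j-1)\sqrt v$.

**Theorem 1.1.** *Fix $r\in(0,\infty)$ and let $\eta=s_n/n\to0$.*

*(a) Both $M(\pi_{\sf Ch}^n)$ and $B(\pi^n_{\sf Ch})$ equal $(1-v)sL+O(s\lambda)$. In particular, $\pi_{\sf Ch}^n$ is minimax.*

*(b) Let $\Pi_n$ be any minimax sequence of priors on $\mathbb R^n$, not necessarily of product form. For every $j\ge1$ and $\varepsilon>0$, all but $o(n)$ of its marginals have at least $j$ support points in $(0,(a_j^*+\varepsilon)\lambda]$. The same holds on the negative axis.*

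*(c) The bounds in (b) are attained for all $j$ at once: some minimax product prior has marginal support $\{0\}\cup\{\pm\lambda a_j^*:j\ge1\}$.*

**Table 1.** Numbers of atoms, computed from the formulas above.

| $r$ | 0.4 | 0.25 | 0.1 | 0.05 | 0.01 | 0.001 |
|---|---|---|---|---|---|---|
| $\pi_{\sf C}$, in every period of length $\lambda$ | 2 | 3 | 5 | 10 | 60 | 867 |
| $\pi_{\sf Ch}$, in $(0,\lambda]$ | 1 | 2 | 3 | 5 | 15 | 66 |
| $\pi_{\sf Ch}$, per length $\lambda$ thereafter | 0.9 | 1.1 | 1.7 | 2.3 | 5.0 | 15.8 |

Parts (b) and (c) come from a risk formula for general supports. Let $\beta(0)=0$ and
$$\beta(a)=\begin{cases}\frac12+a^2/v,&0<|a|\le\sqrt v/2,\\ 1-(1-|a|/\sqrt v)^2,&\sqrt v/2\le|a|\le\sqrt v,\\ 1,&\sqrt v\le |a|\le1,\\ 1-(|a|-1)^2,&|a|\ge1.\end{cases}$$
For $A\subset\mathbb R$ define
$$c(x,a)=\frac{(x-a)^2}{r}+\big(\beta(a)+a^2-2ax\big)_+,\qquad \Gamma(A)=\sup_{x\in\mathbb R}\ \inf_{a\in A\cup\{0\}}c(x,a).$$

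**Theorem 1.2.** *For each $H\ge1$ there are $C,\eta_0>0$, depending only on $r$ and $H$, such that the following hold whenever $s/n\le\eta_0$.*

*(a) Every prior $\Pi$ on $\mathbb R^n$ with marginal supports $\lambda A_1,\dots,\lambda A_n$ satisfies*
$$M(\Pi)\ge sL\cdot\frac1n\sum_{i=1}^n\min\{\Gamma(A_i),H\}-Cs\lambda .$$

*(b) If $0\in A$ and $\Gamma(A)\le H$, some discrete prior $\pi$ on $\lambda A$ satisfies $M(\pi^n)\le sL\,\Gamma(A)+Cs\lambda$.*

For closed $A$ as in (b), the infimum of $M(\Pi)$ over all priors on $(\lambda A)^n$ is therefore $sL\,\Gamma(A)+O(s\lambda)$. The set $A$ may vary with $n$, and $s$ may stay bounded.

*Background.* For point estimation, Johnstone (1994) proved that a geometrically weighted lattice with spacing about $\lambda$ is asymptotically minimax. MJ15 found that prediction needs additional atoms between $\lambda_f$ and $\lambda$. They used a geometric cluster with ratio $1+2r$, together with thresholding. GM19 raised the ratio to $1+4r$ and removed the thresholding by repeating the cluster periodically. The bi-grid prior of MJ22 has an inner zone with of order $r^{-3/2}$ atoms, followed by spacing $\lambda_f$. Ročková (2023) obtained the minimax rate for spike-and-slab priors with continuous slabs, including hierarchical ones. To our knowledge, the earlier suboptimality results for infinite grids concern product priors with specified weights.

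*Discussion.* For $r\le1/2$ we have $a_2/a_1=1+4r$, the ratio of GM19. When $K\ge2$, Theorem 1.1(b) shows that this first step cannot be lengthened. The later steps can be, and the cluster need not be repeated. Moreover, GM19 showed that the Bayes risk of $\pi_{\sf C}^n$ falls short of $R^*$ by a constant factor when $r<1/2$. That of $\pi_{\sf Ch}^n$ is asymptotic to $R^*$ for every $r$. These are first order comparisons, and we make no claim of dominance at fixed $\eta$.

The lattice $\lambda_f\mathbb Z$ gives a minimax prior for $r\ge1/2$ with the weights of GM19, and for $r\ge(\sqrt5-1)/4$ with those of MJ22. We show in Section 4.3 that *some prior on $(\lambda_f\mathbb Z)^n$ is minimax if and only if $r\ge1/4$*.

The two earlier critical values also have a meaning that does not depend on a choice of weights. Call $\pi_\eta$ *least favorable* if it maximizes $B(\pi)$ among univariate priors with $\pi(\{0\})\ge1-\eta$. Gangopadhyay and Mukherjee (2021) note that the least favorable prior is discrete at fixed sparsity. To describe its limit, set $b_0=I_0=0$ and
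$$\psi_j(x)=I_j+\frac{(x-b_j)^2}{v}-\min_{0\le i\le j}\{I_i+(x-b_i)^2\}.$$
Let $b_{j+1}$ be the unique $x>b_j$ with $\psi_j(x)=1-v$, and let $I_{j+1}=I_j+(b_{j+1}-b_j)^2/v$.

**Theorem 1.3.** *For small $\eta$ a least favorable $\pi_\eta$ exists. For any such prior, the Bayes prde of $\pi_\eta^n$ exactly minimizes the maximal risk over $\Theta_0[s]$ among product prdes.*

*As $\eta\to0$, the sets $\lambda^{-1}\operatorname{supp}\pi_\eta$ converge in the Kuratowski sense to $\{\pm b_j:j\ge0\}$. For each $j$ and each sufficiently small $\varepsilon>0$,*
$$\pi_\eta\{|\mu/\lambda\mp b_j|\le\varepsilon\}=\eta^{I_j+o(1)}.$$
*If $r\ge1/2$, then $b_j=j\sqrt v$ and $I_j=j$. If $(\sqrt5-1)/4\le r<1/2$, the gaps $b_{j+1}-b_j$ alternate between $\sqrt v$ and $2r\sqrt v$.*

Thus for $r\ge1/2$, the atoms and mass exponents of $\pi_{\sf C}$ are the limits of those of the exact optimum. Just below $1/2$, the optimum itself forms periodic clusters.

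## 2. Proof Layout

Section 3 reduces univariate risks to a deterministic calculation. If the atom $\lambda a$ has mass about $\eta^{I(a)}$, then the risk at $\lambda x$ is about $L\{m_v(x)-m_1(x)\}$, where
$$m_t(x)=\min_a\{I(a)+(x-a)^2/t\}\tag{2.1}$$
is a Moreau envelope of $I$. Each atom controls the risk on an interval, as in MJ15 and GM19. Section 4 proves Theorem 1.1 by finding the atoms whose intervals meet exactly at their endpoints.

The lower bound of Theorem 1.2 is proved in Section 5 in three steps. A small risk at the origin forces the prior odds of a neighborhood of $\lambda a$ to be at most about $\eta^{\beta(a)}$. This forces a risk of about $L\inf_a c(x,a)$ at $\lambda x$. A chain rule then extends the bound to dependent priors. An explicit choice of weights attains it. Section 6 obtains Theorem 1.3 by solving the limiting saddle point conditions from left to right.

## 3. Background and Preliminaries

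We use $1/v=1+1/r$ and $1-v=v/r$ repeatedly. The variables $Z,Z'$ are independent standard normals. Constants $C$ depend only on $r$ and, where it appears, on $H$. We assume that $\lambda$ is large.

For a univariate prior $\pi$ and $t\in[v,1]$, put
$$F_t(x)=-\log\int e^{-(x-\mu)^2/2t}\,\pi(d\mu).$$
Let $Q_{t,x}$ be the posterior given an observation $x$ of variance $t$. Its mean $\hat\mu_t(x)$ is nondecreasing in $x$. The identities of George, Liang and Xu (2006) and Brown, George and Xu (2008) state that
$$\rho(\theta,\pi)=\mathbb EF_v(\theta+\sqrt vZ)-\mathbb EF_1(\theta+Z)=\frac12\int_v^1\mathbb E\{\hat\mu_t(\theta+\sqrt tZ)-\theta\}^2\,\frac{dt}{t^2}.\tag{3.1}$$
We have $F_v(\sqrt vZ)\le Z^2/2-\log\pi(\{0\})$, and $\mathbb EF_1(Z)\ge1/2$ by Jensen's inequality. Since the risk of a product rule is additive, we obtain, as in MJ22,
$$\rho(0,\pi)\le-\log\pi(\{0\}),\qquad M(\pi^n)=(n-s)\rho(0,\pi)+s\sup_\theta\rho(\theta,\pi).\tag{3.2}$$

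Maximizing first over $u$ and then over $t$ shows that, for $a\ne0$,
$$\beta(a)=\max_{v\le t\le1,\ 0\le u\le1}\Big\{\frac{2|a|u}{\sqrt t}-\frac{a^2}t+\frac{1-u^2}2\Big\}.\tag{3.3}$$
For fixed $t$, this is the detection boundary of Ingster (1997) and Donoho and Jin (2004). We also note that
$$c(x,a)=\max\Big\{\frac{(x-a)^2}r,\ \frac{(x-a)^2}v+\beta(a)-x^2\Big\},\tag{3.4}$$
and that $c(x,a)=(x-a)^2/r+2a(1-x)_+$ for $a\ge1$. The function $c$ is lower semicontinuous, and it is strictly convex in $x$. Since $\beta(a)\ge2a/\sqrt v-a^2/v$ for all $a$, we have $c(\sqrt v,a)\ge1-v$. Hence $\Gamma(A)\ge1-v$ for every $A$.

**Lemma 3.1.** *Let $\Delta=F_v-F_1$. For every prior $\pi$,*
$$\sup_\theta|\rho(\theta,\pi)-\Delta(\theta)|\le C\big(1+\min\{\sup\rho(\cdot,\pi),\ \sup\Delta\}\big)^{1/2}.$$

*Proof.* Note that $e^{-\Delta(x)}=\int e^{-(\mu-x)^2/2r}\,dQ_{1,x}$. Let $|x-\theta|\le1$. The Bayes *prde* at $x$ gives $[\theta-\sqrt r,\theta+\sqrt r]$ probability at most
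$$C\int e^{-(\mu-x)^2/4r}\,dQ_{1,x}\le Ce^{-\Delta(x)/2}.$$
The true probability of this interval exceeds $1/2$. By data processing, the loss at $(\theta,x)$ is therefore at least $\Delta(x)/4-C$. Also, some $x$ with $|x-\theta|\le1$ has loss at most $2\rho(\theta,\pi)$.

We may assume that the minimum in the statement is finite. By the above there is $N\ge1$, with $N^2\le C(1+\min\{\sup\rho,\sup\Delta\})$, such that every $\theta$ is within distance $1$ of some $x$ with $\Delta(x)\le N^2$. For this $x$,
$$Q_{1,x}\{|\mu-x|\le2\sqrt rN\}\ge e^{-N^2}-e^{-2N^2}\ge e^{-2N^2}.$$
Put $b=(2\sqrt r+1)N$ and $P(\theta)=\pi[\theta-b,\theta+b]$. Then
$$P(\theta)\ge e^{-2N^2-F_1(x)}\ge e^{-2N^2-(2b+1)^2/2}P(\theta\pm b)\ge e^{-7b^2}P(\theta\pm b).$$
Iterate this bound and use $e^{-F_t(\theta)}\ge e^{-b^2/2v}P(\theta)>0$. For a suitable $k_0=k_0(r)$ we get
$$\int_{|\mu-\theta|>k_0b}e^{(\mu-\theta)^2/4t}\,dQ_{t,\theta}\le2e^{b^2/2v}\sum_{k\ge k_0}e^{7b^2k-(k-1)^2b^2/4}\le1 .$$
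Since $zy\le z^2+y^2/4$, it follows that
$$G_t(z):=\int e^{z(\mu-\theta)/\sqrt t}\,dQ_{t,\theta}\le e^{k_0b|z|/\sqrt v}+e^{z^2}.$$
Together with Jensen's inequality, this gives $0\le\mathbb E\log G_t(Z)\le CN$. Finally, $F_t(\theta+\sqrt tz)=F_t(\theta)+z^2/2-\log G_t(z)$, so (3.1) completes the proof. ∎

**Lemma 3.2.** *Suppose that distinct points of $\lambda A$ are at least $1$ apart and that every real number is within $H$ of $A$. Let $\pi(\{\lambda a\})\propto u(a)\eta^{I(a)}$ for $a\in A$, where*
$$|I(a)-I(a')|+\lambda^{-1}|\log u(a)-\log u(a')|\le H(1+|a-a'|).$$
*Then $|\rho(\lambda x,\pi)-L\{m_v(x)-m_1(x)\}|\le C\lambda$ for all $x$.*

*Proof.* Up to normalization, $e^{-F_t(\lambda x)}=\sum_au(a)\eta^{I(a)+(x-a)^2/t}$. Let $a_0\in A$ be nearest to $x$, and let $C_0$ be a large constant. A point with $|a-x|>C_0$ cannot attain the minimum in (2.1), and its term is at most $e^{-\lambda^2(x-a)^2/4}$ times the term of $a_0$. These factors have a bounded sum.

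There are $O(\lambda)$ other points, and for them $\log u(a)=\log u(a_0)+O(\lambda)$. Hence $\Delta(\lambda x)=L\{m_v(x)-m_1(x)\}+O(\lambda)$. Since $m_v-m_1\le C_0^2/r$, Lemma 3.1 gives the result. ∎

## 4. Proof of Theorem 1.1

Parts (b) and (c) use Theorem 1.2, which is proved independently in Section 5.

### 4.1. Geometry of the atoms

Put $\alpha_j=\sqrt v\cosh((2j-1)\tau)/\cosh\tau$ and $\xi_j=\sqrt v\cosh(2j\tau)$. Since $\tanh\tau=\sqrt v$, the addition formula gives
$$\xi_j-\alpha_j=\alpha_{j+1}-\xi_j=v\sinh(2j\tau)=\{v(\xi_j^2-v)\}^{1/2}.$$
So the convex quadratic $q_j(x)=(x-\alpha_j)^2/v+1-x^2$ is at most $1-v$ exactly on $[\xi_{j-1},\xi_j]$.

Let $J$ be the first index with $v\sinh(2J\tau)\ge\sqrt v$. Then $a_j=\alpha_j$ for $j\le J$, and all later gaps equal $2\sqrt v$. Moreover,
$$j\ge J\iff\alpha_j+\sqrt v\le\xi_j\iff q_j(\alpha_j+\sqrt v)\le1-v\iff(\alpha_j+\sqrt v)^2\ge1+v.\tag{4.1}$$
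It follows that $\alpha_{J+1}\ge a_{J+1}>1$. Therefore $K=\#\{j\ge1:\alpha_j\le1\}$, which is (1.1). Since $\alpha_{K+1}>1$, (4.1) also gives $J\le K+1$.

Let $\bar c$ be the function (3.4) with $\beta$ replaced by $1$. Then $c\le\bar c$, and
$$\bar c(x,a)\le1-v\iff(x-a)^2\le v\min\{1,x^2-v\},\tag{4.2}$$
with equality on one side exactly when there is equality on the other. Put $y_0=\sqrt v$ and $y_j=(a_j+a_{j+1})/2$. For $j<J$ we have $y_j=\xi_j$. For $j\ge J$ the half-gap is $\sqrt v$, and $y_j^2\ge1+v$ by (4.1). Hence
$$\bar c(y_{j-1},a_j)=\bar c(y_j,a_j)=1-v\qquad(j\ge1).\tag{4.3}$$

### 4.2. Risk of the Chebyshev prior

Apply Lemma 3.2 with $I(0)=0$ and $I(\pm a_j)=1$. If $d$ is the distance from $x$ to $\{\pm a_j\}$, then $m_t(x)=\min\{x^2/t,\,1+d^2/t\}$.

For $|x|\le\sqrt v$ we get $m_v(x)-m_1(x)=x^2/r\le1-v$, with equality at $\pm a_1$. For $x\in[y_{j-1},y_j]$, convexity and (4.3) give
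$$m_v(x)-m_1(x)\le\bar c(x,a_j)\le1-v.$$
By symmetry, the univariate risk is at most $(1-v)L+O(\lambda)$ everywhere. It equals $(1-v)L+O(\lambda)$ at $\pm\lambda_f$, and these two points carry mass $\eta(1-1/\lambda)$. Part (a) now follows from (3.2).

### 4.3. Optimality of the support

Put $a_0^*=0$. Let $x_j=y_j$ for $j\le K$ and $x_j=a_j^*+\sqrt v$ for $j>K$. Since $a_{K+1}>1$ and $c(x_K,a_{K+1})\le1-v$, we have
$$a_{K+1}\le a^*_{K+1}\le x_K+\sqrt v.$$
The function $c(\cdot,a_j^*)$ equals $1-v$ at both $x_{j-1}$ and $x_j$. This follows from (4.3) for $j\le K$ and from the definitions for $j>K$. By strict convexity,
$$\{x:c(x,a_j^*)\le1-v\}=[x_{j-1},x_j]\qquad(j\ge1).\tag{4.4}$$
Also $c(x,0)\le1-v$ for $|x|\le x_0$. Hence $\Gamma(\{0,\pm a_1^*,\pm a_2^*,\dots\})=1-v$. Theorem 1.2(b) gives part (c), because the prior constructed in Section 5.4 charges every point of this set.

For part (b) we need two facts, valid for $i\ge0$.

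**(P1)** *If $x>x_i$ and $a\le a_i^*$, then $c(x,a)>1-v$.*

For $i=0$, use $c(x,a)\ge x^2/r$. For $i\ge1$, it suffices by (4.4) to show that $c(x,a)\ge c(x,a_i^*)$. The first term in (3.4) decreases in $a\le x$. The second decreases on $[\sqrt v,x]$, because $\beta$ is nonincreasing there. For $a\le\sqrt v$,
$$(x-a)^2/v+\beta(a)\ge\{x^2-2a(x-\sqrt v)\}/v.$$
The right side decreases in $a$, and equality holds at $a=\sqrt v$. This proves (P1).

**(P2)** *If $a>a^*_{i+1}$, then $c(x_i,a)>1-v$.*

This follows from (4.4), because $c(x_i,\cdot)$ is strictly increasing on $[x_i,\infty)$.

Fix $j$ and $y=a_j^*+\varepsilon$. We claim that there is $\kappa>0$ such that $\Gamma(A)\ge1-v+\kappa$ whenever $A$ has fewer than $j$ points in $(0,y]$.

Suppose not, and take such sets with $\Gamma\to1-v$. Add $(-\infty,0]\cup[y,\infty)$ to each, which cannot increase $\Gamma$. Pass to a subsequence along which the remaining points converge. By lower semicontinuity and $c(x,a)\ge(x-a)^2/r$, the limit
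$$A=(-\infty,0]\cup\{e_1<\dots<e_k\}\cup[y,\infty),\qquad k<j,\quad e_i\in(0,y),$$
has $\Gamma(A)\le1-v$. Put $e_0=0$ and $e_{k+1}=y$.

Suppose that $e_i\le a_i^*$ for some $i\le k$. By (P1), each $x>x_i$ has a point $a\ge e_{i+1}$ with $c(x,a)\le1-v$. Letting $x\downarrow x_i$ and using (P2) gives $e_{i+1}\le a^*_{i+1}$. By induction $y\le a^*_{k+1}\le a_j^*$, a contradiction. This proves the claim.

Let $f_n$ be the fraction of marginals of $\Pi_n$ that violate (b). Theorem 1.2(a) with $H=1$ gives
$$M(\Pi_n)/(sL)\ge1-v+f_n\min\{\kappa,v\}-o(1).$$
Hence $f_n\to0$. The negative axis is treated in the same way. ∎

*The lattice $\lambda_f\mathbb Z$.* Let $r\ge1/4$, so that $v\ge1/5$. At each midpoint $x=(j+\frac12)\sqrt v$ with $j\ge1$, we have $x^2-v\ge1/4$. Thus (4.2) holds there for both neighboring lattice points. It also holds when $x=a=j\sqrt v$. Convexity gives $\Gamma(\sqrt v\mathbb Z)=1-v$, and Theorem 1.2(b) supplies a minimax prior. If $r<1/4$, then $a_2=(1+4r)\sqrt v<2\sqrt v<1$. So $a_2^*=a_2$, and Theorem 1.1(b) with $j=2$ excludes every prior on the lattice.

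## 5. Proof of Theorem 1.2

### 5.1. Risk at the origin

**Lemma 5.1.** *If $\rho(0,\pi)\le\lambda^4\eta$ and $1\le\mu_0\le H\lambda$, then*
$$\pi[\mu_0,\mu_0+1]\le\pi[-1,1]\,\exp\{-L\beta(\mu_0/\lambda)+C\lambda\}.$$

*Proof.* Let $(t_0,u)$ attain the maximum in (3.3) for $a=\mu_0/\lambda$. By (3.1), some $t\in[v,1]$ with $|t-t_0|\le1/\lambda$ satisfies $\mathbb E\hat\mu_t(\sqrt tZ)^2\le2\lambda^5\eta$. Choose $z\in[1,\lambda-1]$ with $|z-\lambda u|\le1$. Monotonicity of $\hat\mu_t$ and the bound $\mathbb P(Z>z)\ge\phi(z)/(2z)$ give
$$|\hat\mu_t(x)|\le C\lambda^3e^{(z^2-\lambda^2)/4}\qquad(|x|\le\sqrt tz).$$
The function $x\mapsto\log\int e^{\mu x/t}\,dQ_{t,0}$ vanishes at $0$ and has derivative $\hat\mu_t(x)/t$. At $x=\pm\sqrt tz$ it is therefore at most
$$\epsilon:=C\lambda^4e^{(z^2-\lambda^2)/4},$$
which tends to zero because $z\le\lambda-1$. Thus $\int\{\cosh(\mu z/\sqrt t)-1\}\,dQ_{t,0}\le2\epsilon$. Since $\cosh y-1\ge e^{|y|}/6$ for $|y|\ge1$,
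$$\int_{|\mu|\ge1}e^{|\mu|z/\sqrt t}\,dQ_{t,0}\le12\epsilon.$$
In particular $Q_{t,0}[-1,1]\ge1/2$, so $0<e^{-F_t(0)}\le2\pi[-1,1]$. Consequently
$$\frac{\pi[\mu_0,\mu_0+1]}{\pi[-1,1]}\le C\lambda^4\exp\Big\{\frac{z^2-\lambda^2}4-\frac{\mu_0z}{\sqrt t}+\frac{(\mu_0+1)^2}{2t}\Big\}.$$
By the choice of $t$ and $z$, the exponent is $-L\beta(a)+O(\lambda)$. ∎

### 5.2. Risk at non-origin points

**Lemma 5.2.** *Suppose that $\operatorname{supp}\pi\subset\lambda A$ and $\rho(0,\pi)\le\lambda^4\eta$. Then for every $x$,*
$$\rho(\lambda x,\pi)\ge Lh-C\lambda,\qquad\text{where } h=\min\Big\{H,\inf_{a\in A\cup\{0\}}c(x,a)\Big\}.$$

*Proof.* By reflection assume $\theta=\lambda x\ge0$. Write $X=\theta+Z$ and $Y=\theta+\sqrt rZ'$. Then
$$\rho(\theta,\pi)=-\mathbb E\log\int\exp\Big\{-\frac{(\mu-\theta)^2}{2r}+\frac{Z'(\mu-\theta)}{\sqrt r}\Big\}\,dQ_{1,X}.\tag{5.1}$$
Put $d=\lambda\sqrt{rh}$. Then $d^2/2r=Lh$, and $d\le\theta$ because $h\le c(x,0)=x^2/r$. Where $|\mu-\theta|\ge(d-1)_+$, the integrand is at most
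$$\exp\{-Lh+C\lambda(1+|Z'|)+Z'^2/2\}.$$

Cover the rest of the support by $O(\lambda)$ intervals $U=[\mu_0,\mu_0+1]$, with $\mu_0=\lambda a\in\operatorname{supp}\pi$ and $|\mu_0-\theta|\le d-1$. For each of them, $\mu_0\ge1$ and
$$(x-a)^2/r<h\le c(x,a).$$
So the positive part in $c(x,a)$ is nonzero, which excludes $\min\{x,a\}\ge1$. Hence $x,a\le1+\sqrt{rH}$.

Apply Lemma 5.1 and compare the posterior masses of $U$ and $[-1,1]$. Together with $Q_{1,X}(U)\le1$, this gives
$$Q_{1,X}(U)\le\exp\big\{-L(\beta(a)+a^2-2ax)_++C\lambda(1+|Z|)\big\}.$$
Thus $U$ contributes at most $\exp\{-Lc(x,a)+C\lambda(1+|Z|+|Z'|)\}$ to the integral in (5.1). Sum the contributions, use $c(x,a)\ge h$, and take logarithms and expectations. ∎

### 5.3. Dependent priors: proof of (a)

Let $w_i$ be the posterior law of $\mu_i$ under $\Pi$, given $(X_k)_{k\ne i}$ and $(Y_k)_{k<i}$. It is supported in $\lambda A_i$. The conditional predictive density of $Y_i$ given $X$ and $(Y_k)_{k<i}$ is the univariate Bayes *prde* with prior $w_i$ and observation $X_i$.

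Under a fixed $\theta$, the measure $w_i$ is independent of $(X_i,Y_i)$, and its law does not depend on $\theta_i$. The chain rule therefore gives
$$\rho(\theta,\Pi)=\sum_{i=1}^n\mathbb E_\theta\,\rho(\theta_i,w_i),\tag{5.2}$$
and every term is nonnegative.

We may assume $M:=M(\Pi)\le sLH$. For each $i$, choose $z_i$ so that the value $h_i$ in Lemma 5.2, for $x=z_i$ and $A=A_i$, is at least $\min\{\Gamma(A_i),H\}-1/\lambda$. For $S\subset\{1,\dots,n\}$, let $\theta^S_i=\lambda z_i1\{i\in S\}$.

Draw $S$ uniformly among sets of size $s$, and draw $i$ uniformly from $S$. Then $S'=S\setminus\{i\}$ is uniform among sets of size $s-1$, and given $S'$ the index $i$ is uniform on its complement. The pair $(i,w_i)$ has the same law whether the data come from $\theta^S$ or from $\theta^{S'}$. Applying (5.2) to these two vectors gives
$$s\,\mathbb E\rho(\lambda z_i,w_i)\le M,\qquad(n-s+1)\,\mathbb E\rho(0,w_i)\le M.$$
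The second inequality yields $\mathbb E\rho(0,w_i)\le H\lambda^2\eta$. By Markov's inequality, Lemma 5.2 applies to $w_i$ except on an event of probability at most $H/\lambda^2$. The first inequality now gives
$$M/s\ge L\,\mathbb Eh_i-LH^2/\lambda^2-C\lambda.$$
Since $i$ is uniform on $\{1,\dots,n\}$, part (a) follows. ∎

### 5.4. Attaining the bound: proof of (b)

*Reduction.* Replace $A$ by a maximal $1/\lambda$-separated subset containing $0$. This raises $\Gamma$ by at most $C/\lambda$. Indeed, $c(x,\cdot)$ is Lipschitz on $\{a\ne0:|a-x|\le C\}$, uniformly in $x$. If a point of this set with $|a|\le1/\lambda$ is replaced by $0$, then $c(x,0)\le(x-a)^2/r+C/\lambda$. Write $\Gamma$ for the new value. Every real number lies within $\sqrt{r\Gamma}$ of $A$.

*The weights.* We take $\pi(\{\lambda a\})\propto e^{-\lambda|a|}\eta^{I(a)}$, with $I$ defined below. Write $\ell_a(x)=2ax-a^2-I(a)$ and $D=\max_{a\in A}\ell_a$. Then
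$$m_v(x)-m_1(x)=\min_{a\in A}\{(x-a)^2/r+D(x)-\ell_a(x)\}.\tag{5.3}$$
We define $I$ on the nonnegative points. The negative points are treated in the same way after reflection.

Let $a_-$ be the largest point of $A$ in $[0,1]$, and let $a_+$ be the next point. On $A\cap[0,1]$ set $I=\beta$. For $0<a\le1$ we then have $\ell_a(x)=2a(x-T(a))$, where $T(a)=(\beta(a)+a^2)/(2a)$. Checking the three branches of $\beta$ shows that $T$ decreases on $(0,1]$ to $T(1)=1$. Therefore
$$D_0:=\max_{a\in A\cap[0,1]}\ell_a=(\ell_{a_-})_+,\qquad D_0=0\ \text{ on }(-\infty,1].$$

Put $x_*=\max\{1,a_+-\sqrt{r\Gamma}\}$. On $A\cap[a_+,\infty)$, let $I$ be the constant determined by $\ell_{a_+}(x_*)=D_0(x_*)$. The slope of $\ell_{a_+}$ exceeds every slope of $D_0$, so $\ell_{a_+}(1)\le0$. Hence $I(a)\ge\beta(a_+)\ge\beta(a)$ for $a\ge a_+$.

Thus $I\ge\beta$ on $A$ and $|I|\le C$. Since $\beta(a)\ge2|a|-a^2$, negative atoms have $\ell_a\le0$ on $[0,\infty)$.

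*Risk at non-origin points.* We show that (5.3) is at most $\Gamma$ for $x\ge0$. The case $x\le0$ is the same.

If $x\ge x_*$, then $D(x)=\ell_a(x)$, where $a$ is the point of $A\cap[a_+,\infty)$ nearest to $x$. This point satisfies $|x-a|\le\sqrt{r\Gamma}$, so its term in (5.3) is at most $\Gamma$.

If $0\le x<x_*$, then $D(x)=D_0(x)$. Choose $a\in A$ with $c(x,a)\le\Gamma$. We may take $0\le a\le a_+$, since other points do worse than $0$ or $a_+$. If $a=a_+$, then $x\ge a_+-\sqrt{r\Gamma}$, which forces $x<x_*=1$ and $I(a_+)=\beta(a_+)$. So $I(a)=\beta(a)$ in every case.

- If $D(x)=0$, the term of $a$ in (5.3) is at most $c(x,a)\le\Gamma$.
- If $D(x)>0$, then $x>1$, so $a\le a_-<x$. The term of $a_-$ equals $(x-a_-)^2/r\le(x-a)^2/r\le\Gamma$.

Lemma 3.2 now gives $\sup_\theta\rho(\theta,\pi)\le L\Gamma+C\lambda$.

*Risk at the origin.* Comparing an atom $\mu=\lambda a\neq0$ with the atom at $0$ gives
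$$Q_{t,\sqrt tz}(\{\mu\})\le e^{-|\mu|}\eta^{I(a)}\exp\{\mu z/\sqrt t-\mu^2/2t\}.$$
For $|z|\le\lambda$, use $I\ge\beta$ and (3.3) with $u=|z|/\lambda$. The right side is then at most $e^{-|\mu|}e^{(z^2-\lambda^2)/4}$, so $|\hat\mu_t(\sqrt tz)|\le Ce^{(z^2-\lambda^2)/4}$.

For $|z|>\lambda$, the right side is at most $e^{-|\mu|}$ once $|\mu|\ge C|z|$. So $|\hat\mu_t(\sqrt tz)|\le C|z|$.

Integrating these bounds gives $\mathbb E\hat\mu_t(\sqrt tZ)^2\le C\lambda\eta$ for $t\in[v,1]$. By (3.1), $\rho(0,\pi)\le C\lambda\eta$, and (3.2) completes the proof. ∎

## 6. Proof of Theorem 1.3

### 6.1. Existence and the saddle point

We follow the compactness argument used for Fisher information by Bickel and Collins (1983). Extend $B$ homogeneously to finite measures $\sigma$, with total mass $|\sigma|$. Let $\mathcal J(f)=\int f'^2/f$, and let $\phi_t$ be the $N(0,t)$ density. By Brown's (1971) identity, the quadratic Bayes risk at variance $t$ is $t|\sigma|-t^2\mathcal J(\sigma*\phi_t)$. Hence (3.1) gives
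$$B(\sigma)=\tfrac12|\sigma|\log(1/v)-\tfrac12\int_v^1\mathcal J(\sigma*\phi_t)\,dt.$$
By Fatou's lemma, the integral is vaguely lower semicontinuous. It therefore has a minimizer $\sigma$ among subprobability measures with $\sigma(\{0\})\ge1-\eta$. On this class $0\le F_t(x)\le x^2/2t-\log(1-\eta)$. By dominated convergence in (3.1), the risk is continuous in $\theta$ and along line segments of priors.

Suppose that $|\sigma|<1$. For small $\epsilon>0$ and any $\theta$,
$$B(\sigma)+\epsilon\rho(\theta,\sigma+\epsilon\delta_\theta)\le B(\sigma+\epsilon\delta_\theta)\le B(\sigma)+\tfrac\epsilon2\log(1/v).$$
So $\rho(\theta,\sigma)\le\frac12\log(1/v)$. But (3.2) and Lemma 5.2 give $\rho(\lambda_f,\sigma)\ge(1-v)L-C\lambda$, a contradiction for small $\eta$. Thus $|\sigma|=1$, and $\sigma$ is least favorable.

Now let $\pi_\eta=(1-\eta)\delta_0+\eta\nu$ be any least favorable prior. Perturbing it toward $(1-\eta)\delta_0+\eta\delta_\theta$ in the same way gives
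$$\rho(\theta,\pi_\eta)\le\bar\rho:=\int\rho(\cdot,\pi_\eta)\,d\nu.$$
By continuity, equality holds on $\operatorname{supp}\nu$. Hence $M(\pi_\eta^n)=nB(\pi_\eta)$. Conversely, give $\theta$ independent $\nu$-distributed entries on a uniformly random set of $s$ coordinates. Every product *prde* then has average risk at least $nB(\pi_\eta)$. This proves the optimality among product rules.

Lemma 5.2 gives $\bar\rho\ge(1-v)L-C\lambda$. Section 4.2 and the inequality $\eta\bar\rho\le\int\rho(\cdot,\pi_{\sf Ch})\,d\pi_\eta$ give the matching upper bound. By Lemma 3.1,
$$\Delta\le(1-v)L+C\lambda\ \text{ on }\mathbb R,\qquad\Delta\ge(1-v)L-C\lambda\ \text{ on }\operatorname{supp}\pi_\eta\setminus\{0\}.\tag{6.1}$$

### 6.2. The limiting problem

Every sequence $\eta\to0$ has a subsequence with two properties. First, the rescaled supports converge to a closed set $\mathcal S$. Second, the laws of $\mu/\lambda$ satisfy a weak large deviation principle with speed $L$ and lower semicontinuous rate $I\ge0$ (Dembo and Zeitouni, 1998, Lemma 4.1.23). This means that the large deviation upper bound holds on compact sets and the lower bound on open sets. We have $I(0)=0$ and $\{I<\infty\}\subset\mathcal S$.

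For $R>|x|$, the region $|\mu|>R\lambda$ contributes at most $\eta^{(R-|x|)^2}$ to $e^{-F_t(\lambda x)}$. Laplace's principle on compact intervals therefore gives $F_t(\lambda x)/L\to m_t(x)$. The convergence is locally uniform, because $x^2/t-F_t(\lambda x)/L$ is convex. By (6.1),
$$m_v-m_1\le1-v\ \text{ on }\mathbb R,\qquad m_1(a)+1-v=m_v(a)\le I(a)\ \text{ for }a\in\mathcal S\setminus\{0\}.\tag{6.2}$$
We show that (6.2) determines $\mathcal S$ and $I$ on $[0,\infty)$. The negative axis is treated in the same way. For $x\ge0$, minimizers in (2.1) exist, are nonnegative, and are nondecreasing in $x$.

*For $x>0$, every minimizer for $m_1(x)$ is less than $x$.* Suppose that a minimizer satisfies $a\ge x$. By (6.2), $a$ is not a minimizer for $m_1(a)$, so $a>x$. A minimizer $a'$ for $m_1(a)$ then satisfies $a'>a$ and
$$I(a')\le m_1(a)\le I(a)-(1-v).$$
Repeating this step contradicts $I\ge0$. It follows that $m_1$ is nondecreasing on $[0,\infty)$, since it is locally Lipschitz with derivative $2(x-a)$ almost everywhere.

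*For $x>0$, every minimizer for $m_v(x)$ is at most $x$.* A minimizer $a>x$ would give
$$m_v(x)>I(a)\ge m_1(a)+1-v\ge m_1(x)+1-v,$$
contrary to (6.2).

### 6.3. Solving the recursion

Each $\psi_j$ is strictly convex and tends to infinity, and $\psi_0(x)=x^2/r$. For $j\ge1$ we have $\psi_j(b_j)=1-v$, and the minimum there is attained only by indices $i<j$. So the right derivative of $\psi_j$ at $b_j$ is negative. Hence $b_{j+1}$ is well defined, with $\psi_j<1-v$ on $(b_j,b_{j+1})$ and $\psi_j>1-v$ beyond $b_{j+1}$.

Let $g=b_{j+1}-b_j$. The index $i=j$ shows that $g\le\sqrt v$. If $g<\sqrt v$, some $i<j$ attains the minimum at $b_{j+1}$. Put $w=b_{j+1}-b_i$. Then
$$1-v=I_{j+1}-I_i-w^2\le w^2/r,\qquad I_j-I_i-(w-g)^2\le1-v.$$
These relations give $g(1+1/v)\ge2w\ge2\sqrt v$. So the gaps are bounded below, and $b_j\to\infty$.

Assume inductively that $\mathcal S\cap[0,b_j]=\{b_0,\dots,b_j\}$ and $I(b_i)=I_i$ for $i\le j$. Suppose that $x\in\mathcal S\cap(b_j,b_{j+1})$, and let $a$ be a minimizer for $m_1(x)$. Then
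$$1-v=m_v(x)-m_1(x)\le(x-a)^2/r,$$
so $a\le x-\sqrt v<b_j$. Thus $a$ is one of the $b_i$, and $m_v(x)-m_1(x)\le\psi_j(x)<1-v$. This contradiction shows that $\mathcal S\cap(b_j,b_{j+1})$ is empty.

Next let $x>b_{j+1}$. Among $i\le j$, the quantity $I_i+(x-b_i)^2/v$ is smallest at $i=j$. If one of these points were a minimizer for $m_v(x)$, we would have $m_v(x)-m_1(x)\ge\psi_j(x)>1-v$. So the minimizers lie in $[b_{j+1},x]$. Letting $x\downarrow b_{j+1}$ and using lower semicontinuity gives
$$I(b_{j+1})\le m_v(b_{j+1})\le I_{j+1}.$$
In particular $b_{j+1}\in\mathcal S$. The minimizers for $m_1(b_{j+1})$ lie among $b_0,\dots,b_j$, so (6.2) gives $I(b_{j+1})\ge m_1(b_{j+1})+1-v=I_{j+1}$.

This completes the induction. The limit does not depend on the subsequence, so the stated convergence of supports and masses follows.

### 6.4. The explicit cases

Measure the gaps in units of $\sqrt v$ and call them $h_1,h_2,\dots$. For a block of consecutive gaps, put $W=\sum h_k^2-v(\sum h_k)^2$. The recursion says that, for each $j$, the maximum of $W$ over blocks ending at $j$ is $1-v$. By uniqueness, it suffices to check this for the claimed sequences.

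If $r\ge1/2$, take $h_k\equiv1$. A block of length $k$ has $W=k-vk^2$. This is at most $1-v$ because $v\ge1/3$, with equality at $k=1$.

If $(\sqrt5-1)/4\le r<1/2$, put $p=2r$ and take the sequence $1,p,1,p,\dots$. Here $2v=p(1-v)$ and $p(1+p)\ge1$. The blocks $(1)$, $(1,p)$ and $(p,1)$ have $W=1-v$, while $(p)$ and $(p,1,p)$ have $W<1-v$. Appending two further gaps to a block with sum $w\ge1$ changes $W$ by
$$(1-v)\{1-p(1+p)w\}\le0.$$
All remaining blocks arise by repeating this operation. ∎

## References

- Aitchison, J. (1975). Goodness of prediction fit. *Biometrika* 62, 547–554.
- Bickel, P. J. and Collins, J. R. (1983). Minimizing Fisher information over mixtures of distributions. *Sankhyā A* 45, 1–19.
- Brown, L. D. (1971). Admissible estimators, recurrent diffusions, and insoluble boundary value problems. *Ann. Math. Statist.* 42, 855–903.
- Brown, L. D., George, E. I. and Xu, X. (2008). Admissible predictive density estimation. *Ann. Statist.* 36, 1156–1170.
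- Dembo, A. and Zeitouni, O. (1998). *Large Deviations Techniques and Applications*, 2nd ed. Springer.
- Donoho, D. and Jin, J. (2004). Higher criticism for detecting sparse heterogeneous mixtures. *Ann. Statist.* 32, 962–994.
- Gangopadhyay, U. and Mukherjee, G. (2019). Sparse minimax optimality of Bayes predictive density estimates from clustered discrete priors. arXiv:1905.09451.
- Gangopadhyay, U. and Mukherjee, G. (2021). On discrete priors and sparse minimax optimal predictive densities. *Electron. J. Stat.* 15, 1636–1660.
- George, E. I., Liang, F. and Xu, X. (2006). Improved minimax predictive densities under Kullback–Leibler loss. *Ann. Statist.* 34, 78–91.
- Ingster, Yu. I. (1997). Some problems of hypothesis testing leading to infinitely divisible distributions. *Math. Methods Statist.* 6, 47–69.
- Johnstone, I. M. (1994). On minimax estimation of a sparse normal mean vector. *Ann. Statist.* 22, 271–289.
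- Mukherjee, G. and Johnstone, I. M. (2015). Exact minimax estimation of the predictive density in sparse Gaussian models. *Ann. Statist.* 43, 937–961.
- Mukherjee, G. and Johnstone, I. M. (2022). On minimax optimality of sparse Bayes predictive density estimates. *Ann. Statist.* 50, 81–106; arXiv:1707.04380.
- Ročková, V. (2023). Adaptive Bayesian predictive inference for sparse high-dimensional regression. arXiv:2309.02369.
- Zhai, P. S. and Ročková, V. (2026). Horseshoe predictive inference. arXiv:2604.16661.
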